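# Spatial Odometry and Self-Calibration of Thin-Wheeled 4WIS4WID Robots from Encoders Alone under Generic Slip-Free Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wheel odometry is normally treated as a planar measurement. In this paper, we ask whether the eight encoders of a four-wheel independently steered and driven (4WIS4WID) robot also measure heave, roll and pitch. We consider a rigid chassis on thin disc wheels, no three of them in line, rolling without slip on unknown ground, with noise-free encoders. Eliminating the ground leaves two quadratic constraints per wheel on the six-dimensional twist. We prove that, along a generic non-planar motion with all four wheels in contact, the encoder history alone determines the wheel radii, hub positions and steering offsets, the trajectory in $SE(3)$, and the four tracks on the ground. The uniqueness is global, up to the choice of frames and one common scale. We also characterize the flat-ground states, with every wheel turning, at which the spatial twist is not observable to first order. At all other such states, three of the five dimensions of the planar kinematic residual respond to slip-free motion out of the plane. The results are analytical and are illustrated by a closed-form example.

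## I. INTRODUCTION

A 4WIS4WID robot carries four steering encoders and four drive encoders, while its motion on a floor has only three degrees of freedom. Ćaran et al. [1] reduce the eight readings to a planar twist by least squares and fuse it with visual-inertial odometry. They estimate thirteen wheel intrinsics online, extending the offline calibration of [2]. Their reduction leaves a five-dimensional residual $e_\perp$, which they propose as a test for slip. On uneven ground, however, $e_\perp$ need not vanish even when no wheel slips. This raises the question studied here: *how much of the spatial motion, of the ground and of the robot itself can be read from the encoders alone?*

Estimators for ground robots obtain the out-of-plane motion from elsewhere. Wu et al. [3] and Lee et al. [4] combine a planar wheel measurement with a camera and an IMU. Zhang et al. [5] lift a planar measurement to six degrees of freedom through a surface model estimated with a camera. The odometry calibration of Censi et al. [6] also uses an exteroceptive sensor.

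Rolling on uneven ground has been studied mainly for planetary rovers. The no-slip equation with a contact angle is standard [7], [8]. Sreenivasan and Nanua [9] used line geometry to study when vehicles are forced to slip, and Chakraborty and Ghosal [10] treated toroidal wheels. The closest estimation results are those of Iagnemma and Dubowsky [11], who compute contact angles in a vertical plane from wheel speeds and measured pitch, and of Lamon and Siegwart [12], who track a rover in three dimensions with suspension and inertial sensing. Both assume known geometry. Calibration from joint readings alone is known for closed manipulator chains [13], where the constraint closing the loop is fixed. Here the loop is closed by a ground that is unknown at every instant. To our knowledge, it has not been shown that steering and drive encoders determine the spatial motion, even for a calibrated robot.

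We work throughout with the ideal rolling model of Section II-A. The contributions are the following:

- We eliminate the ground from the kinematics. Three calibrated wheels in a non-degenerate configuration determine the spatial twist when they steer fast enough relative to their drive rates. In that regime they cannot calibrate themselves (Proposition 1).
- We find all flat-ground states, with every wheel turning, at which four calibrated wheels fail to determine the spatial twist to first order (Lemma 2).
- We prove that a generic non-planar motion with four wheels in contact determines the robot, its trajectory and its tracks, up to frames and scale (Theorem 1). No initial guess and no other sensor is needed.

## II. 4WIS4WID SPATIAL WHEEL ODOMETRY

### A. Kinematic Model

The chassis is rigid and carries a frame $\{O\}$ whose third axis $e_3$ is parallel to all four steering axes. Wheel $j$ is a disc of radius $r_j>0$ whose plane contains its steering axis. Its hub $c_j=(p_j,h_j)\in\mathbb R^2\times\mathbb R$ lies on that axis. A *calibration* is the list of twenty parameters

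$$\theta=(r_j,\ p_j,\ h_j,\ \delta_{o_j})_{j=1}^4 ,$$

with no three of the $p_j$ collinear. The robot is *level* if $h_j=r_j$ for all $j$, which gives the sixteen-parameter model of [1]. The values at $p_1,\dots,p_4$ of the affine functions $w$ on the plane form a hyperplane,

$$\sum_j\alpha_j\,w(p_j)=0,\qquad\text{with every }\alpha_j\ne0. \tag{1}$$

The steering encoder reports $\delta_{m_j}=\delta_j+\delta_{o_j}$, and hence also the rate $\dot\delta_j$. The drive encoder reports $\dot\phi_j$. A *reading* is the list $(\delta_{m_j},\dot\delta_j,\dot\phi_j)_j$ at one instant. Let $J$ be the planar rotation by $\pi/2$, and put

$$d_j=(\cos\delta_j,\sin\delta_j),\qquad n_j=Jd_j,\qquad v_j=r_j\dot\phi_j .$$

We write the spatial twist as $\xi=(\zeta,w)$. Here $\zeta=(\nu,\omega)$ is the planar twist, and the affine function $w(p)=w_0+g\cdot p$ collects heave, roll and pitch. The angular velocity is $\Omega=(-Jg,\omega)$, and the chassis point $(p,h)$ has velocity

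$$V(p,h)=\big(u(p)-hg,\ w(p)\big),\qquad u(p)=\nu+\omega Jp .$$

The product $K=\Omega\cdot V=\omega w_0+g\cdot J\nu$ is the same at every point.

Let $A$ and $B$ be the longitudinal and lateral $4\times3$ matrices of [1], so that $(A\zeta)_j=d_j\cdot u(p_j)$ and $(B\zeta)_j=n_j\cdot u(p_j)$. In the basis $(d_j,n_j,e_3)$ the hub velocity has components

$$U_j=(A\zeta)_j-h_j\,g\cdot d_j,\qquad N_j=(B\zeta)_j-h_j\,g\cdot n_j,\qquad w_j=w(p_j). \tag{2}$$

The wheel has angular velocity $\Omega_j=\Omega+\dot\delta_je_3+\dot\phi_jn_j$. Its components in the same basis are $(g\cdot n_j,\ S_j/r_j,\ \omega+\dot\delta_j)$, where

$$S_j=r_j(\dot\phi_j-g\cdot d_j).$$

The wheel touches the ground on the lower half of its rim, at $c_j-r_jm_j$ with $m_j=\cos\gamma_j\,e_3-\sin\gamma_j\,d_j$. The contact angle $\gamma_j\in(-\pi/2,\pi/2)$ is unknown. Rolling without slip means $V(c_j)=r_j\,\Omega_j\times m_j$, that is,

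$$\begin{gathered}U_j=S_j\cos\gamma_j,\qquad w_j=S_j\sin\gamma_j,\\ N_j=-r_j\big[(\omega+\dot\delta_j)\sin\gamma_j+(g\cdot n_j)\cos\gamma_j\big].\end{gathered} \tag{3}$$

We say that $\theta$ *explains* a reading with twist $\xi$ if (3) holds at every wheel for some contact angles. Nothing else is assumed about the ground.

The last equation carries the effect that we exploit. On a slope the contact point leaves the steering axis, so the wheel acquires a caster trail $r_j\sin\gamma_j$. A change of heading then moves the hub sideways.

### B. Elimination of the Ground

**Lemma 1.** *Equations (3) imply $U_jS_j\ge0$ and*

$$K+\dot\delta_j\,w_j+\dot\phi_j\,N_j=0, \tag{4}$$

$$U_j^2+w_j^2=S_j^2. \tag{5}$$

*Conversely, if (4) and (5) hold and $U_jS_j>0$, then (3) holds for exactly one contact angle.*

*Proof.* The first two equations of (3) give (5) and the sign condition. Conversely, (5) and $U_jS_j>0$ give a unique contact angle satisfying those two equations. The left side of (4) is $V(c_j)\cdot\Omega_j$. When the first two equations of (3) hold, this product equals

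$$S_j\big[(g\cdot n_j)\cos\gamma_j+N_j/r_j+(\omega+\dot\delta_j)\sin\gamma_j\big].$$

The bracket vanishes exactly when the third equation holds. ∎

Let $Y$ be the ten-dimensional set of *states* $y=(\delta,\xi)\in\mathbb T^4\times\mathbb R^6$ with $U_j\neq0$ and $w_j\ne0$ for all $j$. By Lemma 1, each of them is slip-free for exactly one choice of rates:

$$\dot\phi_j=g\cdot d_j+\frac{\operatorname{sgn}U_j}{r_j}\sqrt{U_j^2+w_j^2},\qquad \dot\delta_j=F_j(\delta,\xi):=-\frac{K+\dot\phi_jN_j}{w_j}. \tag{6}$$

Thus every state in $Y$ has a well-defined reading.

### C. Odometry with Three Wheels

In this subsection only three wheels touch the ground, and $A$ is $3\times3$.

**Proposition 1.** *Suppose that $A$ is invertible and that no line meets all three segments $p_j+[-r_j,r_j]\,d_j$. There is a constant $C$, depending continuously on $(\theta,\delta)$, such that every reading with*

$$\min_j|\dot\delta_j|>C\max_j|\dot\phi_j| \tag{7}$$

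*is explained by $\theta$ with exactly one twist.*

*Proof.* Put $s_j=\sin\gamma_j$ and $k_j=(1-s_j^2)^{1/2}$. The first two equations of (3) read

$$(A\zeta)_j=v_jk_j+(h_j-r_jk_j)\,g\cdot d_j,\qquad w(p_j+r_js_jd_j)=v_js_j .$$

For each $s\in[-1,1]^3$, the second set determines $w$ by interpolation at three non-collinear points. The first set then determines $\zeta$. The resulting twist is linear in $\dot\phi$, continuous on the cube and smooth in its interior.

Substituting it into the third equation gives $\dot\delta_js_j=f_j(s)$, where

$$f_j=-N_j/r_j-\omega s_j-k_j\,g\cdot n_j .$$

In the maximum norm, let $C_0$ be the largest value of $\|f\|$ on the cube for $\|\dot\phi\|=1$. Let $C_1$ be the corresponding largest value of $\|\partial f/\partial s\|$ on $[-\frac12,\frac12]^3$. Take $C=\max(2C_0,C_1)$. Under (7), the map $s\mapsto(f_j(s)/\dot\delta_j)_j$ sends the whole cube into the smaller one and is a contraction there. It therefore has exactly one fixed point. ∎

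**Remark 1.** The hypotheses are open conditions. If they hold throughout a compact time interval, every nearby calibration explains the same encoder history. In this regime three wheels give odometry but no self-calibration.

## III. OBSERVABILITY ANALYSIS

From now on all four wheels touch the ground. We first linearize about flat ground with known calibration. We then treat the exact equations with unknown calibration.

### A. Structure of the Measurement Jacobian

A *flat state* of a level robot is a solution of (3) with $w=0$ and all $v_j\neq0$. It satisfies $\gamma_j=0$, $A\zeta=v$ and $B\zeta=0$, which is the model of [1]. The track of wheel $j$ has signed curvature

$$\kappa_j=(\omega+\dot\delta_j)/v_j .$$

Let $D=\operatorname{diag}(r_j\kappa_j)$, and let $E$ be the $4\times3$ matrix with $(Ew)_j=w(p_j)$.

**Proposition 2.** *At a flat state, the linearization of (3) at a fixed reading, with the contact angles eliminated, is $H\tilde\xi=0$, where*

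$$H=\begin{bmatrix}A&0\\ B&DE\end{bmatrix}.$$

*Nearby solutions of (3), with $A$, $B$ and $D$ evaluated there, satisfy*

$$A\zeta=v+O(\|w\|^2),\qquad B\zeta+DEw=O(\|w\|^2). \tag{8}$$

*Proof.* For $h_j=r_j$, equations (3) become $\sin\gamma_j=w_j/(v_j-r_jg\cdot d_j)$ and

$$\begin{aligned}(A\zeta)_j&=v_j\cos\gamma_j+r_j(1-\cos\gamma_j)\,g\cdot d_j,\\ (B\zeta)_j&=-r_j(\omega+\dot\delta_j)\sin\gamma_j+r_j(1-\cos\gamma_j)\,g\cdot n_j .\end{aligned}$$

Since $\gamma_j=w_j/v_j+O(\|w\|^2)$, this gives (8). Differentiating (8) at $w=0$ gives $H$. ∎

The two blocks of [1] thus play different roles. To first order the longitudinal rows ignore the terrain, and the lateral rows measure it. If $\operatorname{rank}A=3$ and $\kappa_j\ne0$, then

$$\gamma_j=-\frac{(BA^\dagger v)_j}{r_j(\omega+\dot\delta_j)}+O(\|w\|^2). \tag{9}$$

**Remark 2.** With $\bar A=[A;B]$, equation (8) shows that the residual of [1] is

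$$e_\perp=(I-\bar A\bar A^\dagger)\begin{bmatrix}0\\ DEw\end{bmatrix}+O(\|w\|^2).$$

When $\operatorname{rank}H=6$, the linear term is injective in $w$. Three of the five residual dimensions are then produced by slip-free motion. Only two remain as terrain-independent tests for slip.

### B. Degenerate Motions

**Lemma 2.** *At a flat state, $\operatorname{rank}A=2$ if $\omega=0$, or if the four wheels and the instantaneous center of rotation (ICR) lie on one circle. Otherwise $\operatorname{rank}A=3$. Moreover, $\operatorname{rank}H<6$ if and only if one of the following holds:*

1. *At least two of the $\kappa_j$ vanish.*
2. *There is $\zeta^\circ\ne0$ with $A\zeta^\circ=0$ and $\sum_j\alpha_j(B\zeta^\circ)_j\prod_{l\ne j}r_l\kappa_l=0$.*

*Proof.* Row $j$ of $A$ is the coordinate vector of the line through $p_j$ along $d_j$. These lines do not all coincide, so $\operatorname{rank}A\ge2$.

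Let $u^\circ$ be the velocity field of a planar twist $\zeta^\circ$. Since $u(p_j)=v_jd_j$, we have $A\zeta^\circ=0$ exactly when $u\cdot u^\circ$ vanishes at all four wheels. If $\omega=0$, a translation perpendicular to $\nu$ has this property. If $\omega\neq0$ and $q$ is the ICR, then

$$u(p)\cdot u^\circ(p)=\omega\big[\omega^\circ|p-q|^2+u^\circ(q)\cdot J(p-q)\big].$$

For $\zeta^\circ\neq0$, the zero sets of these functions are the point $q$ and all circles and lines through $q$. The wheels are not collinear, which proves the first claim.

A null vector of $H$ with $\tilde\zeta=0$ is a nonzero affine function vanishing at every wheel with $\kappa_j\ne0$. It exists exactly in case 1. Outside that case $DE$ has rank three, and by (1) its left kernel is spanned by $(\alpha_j\prod_{l\ne j}r_l\kappa_l)_j$. A null vector then requires $\tilde\zeta\neq0$, $A\tilde\zeta=0$ and $B\tilde\zeta\in\operatorname{range}DE$, which is case 2. ∎

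Table I lists common motions. In its second row the null vector is $\tilde\nu=n_1$, $\tilde\omega=0$, $\tilde w\equiv-1/(r\kappa_1)$. In its third row it is $\tilde\zeta=\zeta^\circ$, $\tilde w(p)=u^\circ(q)\cdot(p-q)/r$. Constant steering is degenerate for calibration in [1], but a constant turn is in general sufficient for spatial odometry.

**TABLE I.** First-order unobservable twists at flat states.

| Motion | Unobservable |
|---|---|
| Straight line | heave, roll and pitch |
| Curved translation ($\omega\equiv0$), equal radii | one combination of heave and lateral velocity |
| Fixed ICR concyclic with the wheels, equal radii | one direction |
| Fixed ICR not concyclic with the wheels | none |

**Remark 3.** Suppose an unmeasured rocker coordinate $\chi$ raises hub $j$ by $\beta_j\chi$, with $\sum_j\alpha_j\beta_j\neq0$. At a flat state with $\chi=0$, the extra unknown $\dot\chi$ replaces $E$ by the invertible matrix $[E\ \ \beta]$. Both $\xi$ and $\dot\chi$ are then observable to first order exactly when $\operatorname{rank}A=3$ and no $\kappa_j$ vanishes.

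### C. Gauge Freedom and Global Uniqueness

A *similarity* is a map $x\mapsto\lambda Rx+t$ of $\mathbb R^3$, where $\lambda\ne0$ and $R$ is a rotation about $e_3$ by an angle $\beta$. It acts on a pair $(\theta,\xi)$ by

$$c_j'=\lambda Rc_j+t,\quad r_j'=|\lambda|r_j,\quad \delta_{o_j}'=\delta_{o_j}-\beta,\quad V'(\lambda Rx+t)=\lambda RV(x).$$

At most one similarity carries a given calibration to another, since the offsets fix $\beta$ and the hubs then fix $\lambda$ and $t$.

**Lemma 3.** *At a fixed reading, every similarity preserves (4) and (5). It preserves (3) if $\lambda>0$, and it reverses the sign of $U_jS_j$ if $\lambda<0$.*

*Proof.* We have $\Omega'=R\Omega$ and $d_j'=Rd_j$. Hence $U_j$, $N_j$, $w_j$ and $K$ are multiplied by $\lambda$, and $S_j$ by $|\lambda|$. The components of $\Omega_j$ are unchanged. ∎

Calibrations related by a similarity with $\lambda>0$ are called *equivalent*. These similarities form a five-dimensional group: the $SE(2)$ gauge of [1], the height of the origin, and the unit of length. The next lemma shows that generically there is no other ambiguity. Primes denote quantities computed from a second calibration and the same reading.

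**Lemma 4.** *Fix calibrations $\theta$ and $\theta'$. Let $Y(\theta')$ be the set of states $(\delta,\xi)\in Y$ of $\theta$ whose reading admits a complex solution $\xi'$ of (4) and (5) for $\theta'$, such that $(\theta',\xi')$ is not the image of $(\theta,\xi)$ under a similarity. Then $Y(\theta')$ has empty interior.*

*Proof.* Suppose that $Y(\theta')$ contains an open set, on which we may take the signs $\varsigma_j=\operatorname{sgn}U_j$ to be constant. We continue the ambiguity to nearly planar twists, where the steering rates (6) become large, and compare the two robots order by order.

*Step 1: continuation.* Let $Z$ be the set of complex tuples $(\cos\delta,\sin\delta,\dot\delta,\dot\phi,\xi)$ for which such a $\xi'$ exists. Chevalley's theorem [14] states that a projection of a finite Boolean combination of complex polynomial zero sets is again such a combination. Membership in $Z$ is therefore decided by which of finitely many polynomials vanish.

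Replace $\operatorname{sgn}U_j$ by $\varsigma_j$ in (6). Then $\dot\phi_j$ and $w_j\dot\delta_j$ are real analytic on

$$X=\{(\delta,\xi):(U_j,w_j)\neq(0,0)\text{ for all }j\}.$$

The set $X$ is connected, because its complement is a union of four closed submanifolds of codimension two. Substitute the rates into the polynomials and clear the denominators $w_j$. Let $\Psi$ be the product of $w_1w_2w_3w_4$ and those resulting functions that are not identically zero on $X$. Membership in $Z$ is constant on the dense set $\{\Psi\ne0\}$. By our supposition, it holds there.

Now consider the states $\xi=(\zeta,\varepsilon W)$, where $W$ is an affine function and $\varepsilon\downarrow0$. Write

$$a_j=(A\zeta)_j,\qquad b_j=(B\zeta)_j,\qquad W_j=W(p_j),\qquad \sigma_j=-\frac{a_jb_j}{r_jW_j}.$$

Choose a small ball of triples $(\delta,\zeta,W)$ on whose closure $\varsigma_ja_j>0$. Some Taylor coefficient in $\varepsilon$ of $\Psi(\delta,\zeta,\varepsilon W)$ is not identically zero on this ball, since otherwise $\Psi$ would vanish on an open set. Shrink the ball so that this coefficient has no zero and

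$$b_jW_j\neq0,\qquad\operatorname{rank}A=\operatorname{rank}A'=3,\qquad\sum_j\alpha_j'/\sigma_j\neq0. \tag{10}$$

Each condition excludes only a proper analytic subset. For the last one, note that only the first term depends on $\delta_1$, and that it is not constant.

For each triple in the ball and all small $\varepsilon>0$ we now have a solution $\xi'$ as in the statement. By (6),

$$\dot\phi_j\to a_j/r_j,\qquad\varepsilon\dot\delta_j\to\sigma_j\ne0 .$$

*Step 2: $\xi'$ is bounded and nearly planar.* Suppose that $\|\xi'\|\to\infty$ and $\xi'/\|\xi'\|\to(\hat\zeta,\hat w)$ along a sequence. By (4), the quantity $\varepsilon\dot\delta_jw_j'+\varepsilon\dot\phi_jN_j'$ is independent of $j$. Hence $\sigma_j\hat w(p_j')$ is independent of $j$. By (1) and (10) its common value is zero, so $\hat w=0$. Dividing (5) by $\|\xi'\|^2$ then gives $A'\hat\zeta=0$. Thus $\hat\zeta=0$, a contradiction.

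So $\xi'$ is bounded, and (4) gives $w'=O(\varepsilon)$. For each triple, fix a sequence $\varepsilon\to0$ along which $\zeta'$ tends to a limit $\zeta_0'$. From (5),

$$(A'\zeta_0')_j=\rho_j\,a_j/r_j,\qquad\rho_j=\pm r_j'. \tag{11}$$

There are finitely many sign patterns, so one vector $\rho$ occurs on a set $\mathcal G$ of triples whose closure has interior. We work on $\mathcal G$ from now on. Any polynomial relation in $(\cos\delta,\sin\delta,\zeta,W)$ that holds on $\mathcal G$ holds identically.

*Step 3: layout, offsets and radius ratios.* By (11),

$$\det\big[A'\ \ \operatorname{diag}(\rho_j/r_j)A\zeta\big]=0$$

identically. Fix $i\ne j$. Choose $\delta$ so that $d_i'=d_j'$ points along $p_j'-p_i'$, while the other two primed wheels point at $p_i'$ and at $p_j'$ respectively. We call this the *pair configuration*.

The component of a planar rigid velocity field along a line is constant on that line. Hence rows $i$ and $j$ of $A'$ are equal. For the same reason, a twist in $\ker A'$ has zero velocity at both $p_i'$ and $p_j'$, so $A'$ has rank three. Its range is therefore the hyperplane on which entries $i$ and $j$ agree, and

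$$(\rho_i/r_i)\,d_i\cdot u(p_i)=(\rho_j/r_j)\,d_j\cdot u(p_j)\quad\text{for all }\zeta .$$

Taking translations and then a rotation gives

$$(\rho_i/r_i)\,d_i=(\rho_j/r_j)\,d_j,\qquad d_i\parallel p_j-p_i . \tag{12}$$

We may apply any fixed similarity to $(\theta',\xi')$. This preserves the conclusions of Step 2, with $\rho$ replaced by $\lambda\rho$. First rotate so that $\delta_{o_1}'=\delta_{o_1}$. The angle between $d_j$ and $d_j'$ does not depend on $\delta$, so (12) gives $d_j'=\tau_jd_j$ with $\tau_j=\pm1$ and $\tau_1=1$. It also gives $p_j'-p_i'\parallel p_j-p_i$ for all pairs.

Triangles with parallel sides differ by a scaling and a translation, and triangles sharing a side have the same scaling and translation. We may therefore arrange that $p_j'=p_j$ for all $j$. By (12), $\rho_j=\mu\tau_jr_j$ for one real $\mu\neq0$.

Equation (11) now gives $\zeta_0'=\mu\zeta$. Thus $N_j'\to\mu\tau_jb_j$ and $K'\to0$, and (4) gives

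$$w_j'/\varepsilon\to\mu\tau_jW_j .$$

By (1), $\sum_j\alpha_j\tau_jW_j=0$ for every affine $W$. So $(\alpha_j\tau_j)_j$ is proportional to $\alpha$, and all $\tau_j=1$. Write $\xi'=\mu\xi^*$. Then $\zeta^*\to\zeta$ and $w^*=\varepsilon W+o(\varepsilon)$.

*Step 4: hub heights.* Both $U_j'/\mu$ and $r_j(\dot\phi_j-\mu g^*\cdot d_j)$ tend to $a_j\ne0$. By (5) their squares differ by $O(\varepsilon^2)$, so they themselves differ by $O(\varepsilon^2)$. The same argument applies to the true robot, and therefore

$$\begin{aligned}r_j\dot\phi_j&=(A\zeta^*)_j-(h_j'-\mu r_j)\,g^*\cdot d_j+O(\varepsilon^2),\\ r_j\dot\phi_j&=(A\zeta)_j-(h_j-r_j)\,g\cdot d_j+O(\varepsilon^2).\end{aligned}$$

With $z_j=(h_j'-\mu r_j)-(h_j-r_j)$, subtraction gives

$$\big(A(\zeta^*-\zeta)\big)_j=\varepsilon z_j\,\nabla W\cdot d_j+o(\varepsilon). \tag{13}$$

Hence $\det[A\ \ (z_j\nabla W\cdot d_j)_j]=0$ identically. The pair configuration gives $z_i=z_j$ for all $i,j$. A vertical translation of the primed robot makes every $z_j$ zero, and leaves the limits in Step 3 unchanged. Applying (13) again,

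$$\xi^*=\xi+o(\varepsilon),\qquad h_j'=h_j+(\mu-1)r_j. \tag{14}$$

*Step 5: wheel size relative to the chassis.* Write $K=\varepsilon K_1$, where $K_1=\omega W(0)+\nabla W\cdot J\nu$. Since $K$ is quadratic in the twist, $K'=\mu^2K+o(\varepsilon)$. Divide the primed equation (4) by $\mu$ and subtract the true one. By (14),

$$\dot\delta_j(w_j^*-w_j)=-\varepsilon(\mu-1)\,(K_1-a_j\nabla W\cdot n_j)+o(\varepsilon).$$

Divide by $\varepsilon^2\dot\delta_j$, apply (1) to $w^*-w$, and pass to the limit:

$$(\mu-1)\sum_j\frac{\alpha_jr_jW_j\,(K_1-a_j\nabla W\cdot n_j)}{a_jb_j}=0 .$$

After clearing denominators, this holds identically. For $W\equiv1$ the sum is $\omega\sum_j\alpha_jr_j/(a_jb_j)$. This is not identically zero, because only its first term depends on $\delta_1$ and that term is not constant. Hence $\mu=1$, and so $\theta'=\theta$.

*Step 6: the twist.* Multiply (4) by $\varepsilon$, and write the eight equations as $\Phi_\varepsilon=0$. The map $\Phi_\varepsilon$ is quadratic in the twist, and its coefficients converge to those of a map $\Phi_0$ whose first four components are $\sigma_jw_j$.

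Both $\xi$ and $\xi'$ tend to $(\zeta,0)$, where the derivative of $\Phi_0$ is injective. Indeed, its first four rows force $\tilde w=0$, and the remaining rows then force $a_j(A\tilde\zeta)_j=0$. Since $\Phi_\varepsilon$ is quadratic,

$$0=\Phi_\varepsilon(\xi')-\Phi_\varepsilon(\xi)=\mathrm d\Phi_\varepsilon\big(\tfrac12(\xi+\xi')\big)\,(\xi'-\xi).$$

Thus $\xi'=\xi$ for small $\varepsilon$. The original pair $(\theta',\xi')$ was then the image of $(\theta,\xi)$ under a similarity, a contradiction. ∎

### D. Self-Calibration on Unknown Ground

Let $\mathcal M$ be the space of smooth non-planar motions, meaning curves $[0,T]\to Y$ with $\dot\delta=F(\delta,\xi)$. For any fixed $t$, the data $(\delta(t),\xi(\cdot))$ identify $\mathcal M$ with an open subset of $\mathbb T^4\times C^\infty([0,T],\mathbb R^6)$. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal M$. Such an intersection is dense, by Baire's theorem.

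The steering angles along a motion are driven by the twist, so we first check that they can be varied freely.

**Lemma 5.** *The matrix $\partial F/\partial\xi$ has rank four on an open dense subset of $Y$.*

*Proof.* By analyticity on $X$, it suffices to find one such point for each sign pattern $\varsigma$. In the notation of Step 1 above, $\varepsilon F\to\sigma$ together with its derivatives in $(\zeta,W)$. It is therefore enough to show that $(\zeta,W)\mapsto(\log|\sigma_j|)_j$ has rank four outside a proper analytic subset.

By (1), variations of $W$ span the hyperplane orthogonal to $(\alpha_jW_j)_j$. Varying $\nu$ in a direction $e$ gives a vector whose product with this normal is

$$\sum_j\alpha_jW_j\left(\frac{e\cdot d_j}{a_j}+\frac{e\cdot n_j}{b_j}\right).$$

Only the first term depends on $\delta_1$. If $e$ is not parallel to $u(p_1)$, that term is unbounded as $b_1\to0$. So the sum is not identically zero. ∎

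**Theorem 1.** *Let $\theta$ be any calibration in the model of Section II-A, with four wheels in contact.*

1. *Outside a closed subset $\Sigma\subset Y$ of measure zero, $\theta$ explains the reading of a state with exactly one twist.*
2. *For sixteen states outside a closed subset $\mathcal B\subset Y^{16}$ of measure zero, every calibration that explains all sixteen readings is equivalent to $\theta$.*
3. *For a generic motion in $\mathcal M$, any calibration and continuous twist history that explain the same encoder history are the image of the true ones under one similarity with $\lambda>0$. The robot, its trajectory in $SE(3)$ and its four contact curves are thus determined up to the choice of frames and one common scale.*

*Proof.* We represent angles as points of the unit circle, and use the following facts about semialgebraic sets [15]. Projections and closures are semialgebraic and do not increase dimension. A semialgebraic subset of $Y$ with empty interior has dimension at most nine. A semialgebraic family of sets of dimension at most $d$, over a base of dimension $m$, has dimension at most $m+d$.

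*Part 1.* The set $Y(\theta)$ is semialgebraic, and has empty interior by Lemma 4. Let $\Sigma$ be its closure. The only similarity fixing $\theta$ is the identity, so outside $\Sigma$ the true twist is the only solution.

*Part 2.* We count dimensions in the manner of Sontag [16]. Each equivalence class has one representative with $c_1'=0$, $r_1'=1$ and $\delta_{o_1}'=0$. The representatives not equivalent to $\theta$ form a semialgebraic set $\Theta$ of dimension 15.

Suppose that $\theta'\in\Theta$ explains the reading of $y\in Y$ with twist $\xi'$. If $(\theta',\xi')$ were the image of $(\theta,\xi)$ under a similarity, then $\lambda<0$. Lemma 3 would give $U_j'S_j'<0$, contrary to Lemma 1. Hence $y\in Y(\theta')$, which has dimension at most nine by Lemma 4.

The tuples $(\theta',y_1,\dots,y_{16})$ in which $\theta'\in\Theta$ explains all sixteen readings therefore form a semialgebraic set of dimension at most $15+16\cdot9=159$. Let $\mathcal B$ be the closure of its projection to $Y^{16}$. Since $Y^{16}$ has dimension 160, $\mathcal B$ has measure zero.

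*Part 3.* For each fixed $t$, the map from a motion to its state $y(t)$ is continuous and open. So the condition $y(t)\notin\Sigma$ is open and dense, and generically it holds at all rational times.

The condition that some sixteen states of the motion form a tuple outside $\mathcal B$ is open. To see that it is dense, use Lemma 5 to perturb the motion so that $F_\xi$ has rank four on a short initial interval. Choose sixteen times $t_k$ inside that interval. Variations of the motion satisfy

$$\dot{\tilde\delta}=F_\delta\,\tilde\delta+F_\xi\,\tilde\xi. \tag{15}$$

Prescribe arbitrary values of $(\tilde\delta,\tilde\xi)$ at the $t_k$. Interpolate them by smooth functions $(\tilde\delta,\tilde\xi_0)$, choosing $\dot{\tilde\delta}(t_k)$ so that (15) holds at each $t_k$. Then

$$\tilde\xi=\tilde\xi_0+F_\xi^\dagger\big(\dot{\tilde\delta}-F_\delta\tilde\delta-F_\xi\tilde\xi_0\big)$$

solves (15) on the interval and takes the prescribed values. Extend it smoothly to $[0,T]$. Evaluation at the $t_k$ is thus a submersion onto $Y^{16}$ on some finite-dimensional family of motions through the given one. Arbitrarily small perturbations therefore avoid $\mathcal B$.

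For a motion with both properties, part 2 shows that the second calibration is equivalent to $\theta$. After the similarity is undone, part 1 shows that the twists agree at rational times, and hence at all times. Integration gives the trajectory up to its initial pose. Lemma 1 gives the contact angles, and with them the contact curves. ∎

For a level robot, the encoders thus determine twelve of the thirteen intrinsics retained in [1]. The remaining one is the unit of length, which Lemma 3 shows cannot be determined. Leaving the plane is necessary for this result. On a flat floor, multiplying all radii and the planar twist by the same factor preserves every reading.

**Remark 4.** Genericity refers to the ground and the motion together, and it is meaningful for physical grounds. The material point in contact is at rest, so each contact curve is tangent to its rim. Suppose that a motion in $\mathcal M$ rolls on a smooth surface along four disjoint embedded tracks, with each rim touching at one point of non-degenerate tangency. Every nearby motion in $\mathcal M$ then rolls on a nearby surface, obtained by displacing the first along its normal onto the new tracks. A straight climb on four short parallel ramps is one such motion. Theorem 1 makes no claim for a ground fixed in advance.

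## IV. CLOSED-FORM EXAMPLE

Consider a level square robot with equal radii $r$ and $p_j=\ell\hat p_j$, where $\hat p_1=-\hat p_3$ and $\hat p_2=-\hat p_4$ are orthogonal unit vectors. Hold the wheels in the spin-in-place configuration $d_j=J\hat p_j$, with $\dot\delta_j=0$ and all $\dot\phi_j>0$.

Here $N_j=-\hat p_j\cdot(\nu-rg)$, so $N_3=-N_1$ and $N_4=-N_2$. Equation (4) makes $\dot\phi_jN_j=-K$ for every $j$, which forces $N_j=0$ and $K=0$. Hence $\nu=rg$, $U_j=\omega\ell$ and $\omega w_0=0$. Since $S_1+S_3=r(\dot\phi_1+\dot\phi_3)>0$, equations (3) give $\omega>0$, and so $w_0=0$. Equation (5) becomes

$$r\dot\phi_j=r\,g\cdot d_j+\ell\sqrt{\omega^2+(g\cdot\hat p_j)^2}.$$

Differences and sums over opposite wheels give

$$g\cdot d_1=\frac{\dot\phi_1-\dot\phi_3}{2},\qquad g\cdot d_2=\frac{\dot\phi_2-\dot\phi_4}{2},\qquad \omega^2=\frac{r^2(\dot\phi_1+\dot\phi_3)^2}{4\ell^2}-(g\cdot\hat p_1)^2 .$$

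These formulas are exact on any ground on which the four wheels roll in this configuration. The two tilt rates are half the differences of opposite drive rates, and involve neither $r$ nor $\ell$.

The example also indicates the sensitivity. In (9), a small steering error or side-slip angle at wheel $j$ enters $\gamma_j$ with gain $1/|r_j\kappa_j|$, which here equals $\ell/r$. For the robot of [1], with $r=25.6$ mm and $\ell\approx159$ mm, the gain is about 6.2. It grows without bound as the track straightens, in agreement with Table I.

## V. CONCLUSION AND FUTURE WORK

We showed that the encoders of an ideal 4WIS4WID robot measure more than planar motion. With four thin wheels rolling along a generic non-planar motion, they determine the robot, its spatial trajectory and its tracks up to frames and scale. At flat states, the first-order degeneracies are exactly those of Lemma 2. Away from them, a gate on the full planar residual also responds to slip-free motion over uneven ground.

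These are identifiability results for noise-free data, and we have not tested them in simulation or on hardware. If the contact point can move across a crowned tread, (4) survives but (5) does not, and our results do not apply. For a chassis with an unmeasured rocker we proved only the first-order statement of Remark 3. Extending Theorem 1 to such a chassis, and using (4) and (5) as measurements in a visual-inertial filter, are natural next steps.
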